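# Estimating Peer Influence in Sparse Networks with Bias of Order 1/n Adjusting for Latent Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer influence is often separated from latent homophily by adding a spectral embedding of the network to the outcome model. For a random dot product graph with $n$ nodes and density $\theta_n$, Nath, Warren and Paul gave a bound of order $(\log n)^{2c}/(n\theta_n)$ on the resulting bias, conditional on the network, when $n\theta_n\gg(\log n)^{4c}$. We construct an estimator with bias $O(1/n)$, conditional bias $O(1/(n\sqrt{\theta_n}))$ and mean squared error $O(1/n)$ as soon as $n\theta_n$ exceeds a constant. It uses a baseline and one follow-up response, and it covers both the linear and the probit model. If $n\theta_n\to\infty$, however slowly, it is asymptotically equivalent to the estimator that observes the latent positions. The estimator solves a corrected score equation obtained by deleting subsets of each node's ties. We also find the exact leading bias of the uncorrected least squares estimator. This bias has three components, only one of which is removed by the classical measurement error correction. In asymptotically collinear designs it need not vanish at all.

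## 1. Introduction

Studies in the social and health sciences often record a network together with repeated responses at its nodes, and ask whether the responses of peers affect an individual's later response. Connected individuals may also behave alike because unobserved traits drive both their ties and their behavior. Without further assumptions, this latent homophily is confounded with peer influence (Shalizi and Thomas, 2011).

McFowland and Shalizi (2023) proposed estimating the traits from the network and controlling for the estimates. Nath, Warren and Paul (2022), henceforth NWP, developed this idea for the random dot product graph (RDPG) and the adjacency spectral embedding (ASE). Their Theorem 1 states that if $n\theta_n=\omega((\log n)^{4c})$ with $c>1$, then the least squares estimator satisfies

$$
\mathbb E[\hat\rho-\rho\mid A]=O\left(\frac{(\log n)^{2c}}{n\theta_n}+\frac1{n^{c'}}+\frac{(\log n)^c}{n^{c}(n\theta_n)^{1/2}}\right).\tag{1}
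$$

They also proposed a measurement error correction, justified when finitely many positions are estimated, and gave a probit extension without a rate. The probit model is relevant to their application, where the response is graduation from a therapeutic community. In a sparse network the bound (1) far exceeds the sampling error $n^{-1/2}$, so it does not justify confidence intervals.

Several later papers address inference. Chang and Paul (2024) obtain root-$n$ normality when $n\theta_n=\omega(\log^4n)$, in a linear model whose latent term shrinks with the density. Hayes and Levin (2026) obtain it for a simultaneous linear model at comparatively high density. Paul and Nath (2024) extend the measurement error correction to spatial autoregressions. Related results for regression on embeddings are in Le and Li (2022) and Hayes, Fredrickson and Levin (2025).

The closest work on sparse networks is Cai (2022), who studies linear regression on centrality measures. He finds that regression on the leading eigenvector is consistent when $n\theta_n\gg\sqrt{\log n/\log\log n}$ and that its bias can dominate its standard error. He corrects the bias for degree and diffusion centrality, and widens the intervals for the eigenvector. Li, Chakraborty and Lunde (2025) correct least squares for subgraph frequency covariates. We know of no earlier root-$n$ estimator of probit peer influence under latent homophily when degrees are bounded or grow slowly.

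Our main result, Theorem 2, provides such an estimator for both outcome models. Theorem 1 shows that a new estimator is needed, since the bias of least squares is in general of exact order $1/(n\theta_n)$.

| | Outcome model | Condition on $n\theta_n$ | Bias given $A$ |
|---|---|---|---|
| NWP, Theorem 1 | linear | $\gg(\log n)^{4c}$ | bound (1) |
| NWP, Theorem 3 | probit | $\gg(\log n)^{4c}$ | no rate |
| Theorem 1 (same estimator) | linear | $\gg\sqrt{\log n/\log\log n}$ | $\kappa/(n\theta_n)$ plus a remainder, $\kappa$ explicit |
| Theorem 2 (new estimator) | linear, probit | at least a constant | $O(1/(n\sqrt{\theta_n}))$, and $O(1/n)$ unconditionally |

The construction draws on known ideas. Corrected scores, and unbiased estimation of entire functions under Gaussian measurement error, are due to Stefanski (1989) and Nakamura (1990). Our deletion identity is a Bernoulli analogue of the multivariate Mecke formula (Last and Penrose, 2017). We also use out-of-sample embedding (Levin et al., 2021), degree trimming (Le, Levina and Vershynin, 2017) and cross-fitting (Chernozhukov et al., 2018). The difficulty specific to peer influence is that the ties that measure a node's position also determine its peer average. Splitting the sample does not remove this dependence.

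## 2. Methods

### 2.1 Statistical problem setup

Node $i$ has a latent position $X_i\in\mathbb R^d$, covariates $Z_i\in\mathbb R^p$ and a baseline response $Y_{i,0}$. The adjacency matrix $A$ is symmetric with zero diagonal. Given all node variables, the $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$, where
$$P=\theta_nXX^\top,\qquad 0<\theta_n\le1 .$$
We write $\delta=n\theta_n$, $d_i=\sum_jA_{ij}$ and $L_{ij}=A_{ij}/(d_i\vee1)$.

For a fixed number of waves $s=1,\dots,t$, the linear model is
$$
Y_{i,s}=\alpha_0+\alpha_1Y_{i,s-1}+\rho\,(LY_{s-1})_i+\gamma^\top Z_i+\beta^\top X_i+V_{i,s}.\tag{2}
$$
In the probit model, $V_{i,s}\sim N(0,1)$ and $Y_{i,s}$ is the indicator that the right side of (2) is positive. The coefficients are fixed, so confounding does not fade with the density. This is the scaling used in NWP's proof of (1).

Let $W=[1_n,\ Y_{t-1},\ LY_{t-1},\ Z]$ and $\eta=(\alpha_0,\alpha_1,\rho,\gamma^\top)^\top$. The vector $e_\rho$ selects the coordinate of $\rho$. The conditional mean of $Y_{i,t}$ is $G(\eta^\top W_i+\beta^\top X_i)$. The link $G$ and the score weight $w$ are
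$$
\text{linear: } G(u)=u,\ w=1;\qquad\text{probit: }G=\Phi,\ w=\frac{\Phi'}{\Phi(1-\Phi)} .
$$

Put $\mu=\mathbb EX_1$, $\Lambda=\mathbb E[X_1X_1^\top]$ and $g(x)=x^\top\mu$. The large-degree limits of the peer averages and responses are defined recursively. Set $Y^*_{i,0}=Y_{i,0}$ and
$$\ell_s(x)=x^\top\mathbb E[X_1Y^*_{1,s}]/g(x),$$
and define $Y^*_{i,s}$ by (2) with $Y^*_{i,s-1}$ and $\ell_{s-1}(X_i)$ in place of the two lagged terms. For the probit model we only use $t=1$, where no recursion is needed. Let
$$W_i^*=(1,\ Y^*_{i,t-1},\ \ell_{t-1}(X_i),\ Z_i^\top)^\top,\qquad H_i^\circ=(W_i^{*\top},X_i^\top)^\top .$$

We make three assumptions.

1. **Sampling.** The vectors $(X_i,Z_i,Y_{i,0})$ are i.i.d. The errors $V_{i,s}$ are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of these vectors and of $A$. These laws do not depend on $n$ and have finite moments of all orders.
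2. **Network model.** The dimension $d$ is known and $\Lambda$ is nonsingular. Almost surely, $\|X_i\|\le1$, $X_i^\top X_j\ge0$ and $g(X_i)\ge g_0$ for a constant $g_0>0$.
3. **No collinearity.** The matrix $\mathbb E[H_1^\circ H_1^{\circ\top}]$ is nonsingular.

The baseline and covariates may depend arbitrarily on $X_i$. If the constant is a linear function of $X_i$, the intercept is absorbed into $\beta$ and dropped. Hayes and Levin (2024) discuss when peer averages are asymptotically collinear with other regressors.

Our benchmark is the *oracle*, the least squares or probit maximum likelihood estimator that observes $X$. Let $u_i^*=\eta^\top W_i^*+\beta^\top X_i$ and $\varepsilon_i=Y_{i,t}-G(\eta^\top W_i+\beta^\top X_i)$. The oracle's information matrix and leading error are
$$
\mathcal I=\mathbb E\big[w(u_1^*)G'(u_1^*)H_1^\circ H_1^{\circ\top}\big],\qquad
\xi_n=\frac1n\sum_ie_\rho^\top\mathcal I^{-1}H_i^\circ\,w(u_i^*)\,\varepsilon_i .
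$$
Note that $\mathbb E[\xi_n\mid A]=0$.

### 2.2 Exact bias of the homophily-adjusted estimator

Let $\hat Q$ contain orthonormal eigenvectors of $A$ for the $d$ eigenvalues of largest modulus, and let $\hat D$ be the diagonal matrix of these eigenvalues. The ASE is $\hat U=\hat Q|\hat D|^{1/2}$. The estimator in (1) is the coefficient $\hat\rho$ of $LY_{t-1}$ in the regression of $Y_t$ on $[W,\hat U]$. To ensure that it has an expectation, we truncate it to a fixed bounded interval containing $\rho$ in its interior. It takes any value in that interval if the design is singular.

Define
$$\Gamma=\Lambda^{-1}\mathbb E[X_1W_1^{*\top}],\qquad R_i=W_i^*-\Gamma^\top X_i,\qquad\Sigma=\mathbb E[R_1R_1^\top].$$
Assumption 3 says that $\Sigma$ is nonsingular. To first order, a tie to $j$ changes $W_i$ by $\nu_{ij}/\delta$, where
$$
m_{s,ij}=\frac{Y^*_{j,s}-\ell_s(X_i)}{g(X_i)},\qquad
\nu_{ij}=\Big(0,\ \rho\sum_{s=0}^{t-2}\alpha_1^{t-2-s}m_{s,ij},\ m_{t-1,ij},\ 0_p^\top\Big)^\top .
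$$
With $\Omega=\Lambda^{-1}\mathbb E[g(X_1)X_1X_1^\top]\Lambda^{-1}$, set
$$
B_1=\Gamma^\top\Omega,\qquad B_2=-\mathbb E[g(X_1)R_1X_1^\top]\Lambda^{-2},\qquad B_3=-\mathbb E[(X_1^\top X_2)\,\nu_{12}X_2^\top]\Lambda^{-1}.
$$
Let $\kappa_r=e_\rho^\top\Sigma^{-1}B_r\beta$ and $\kappa=\kappa_1+\kappa_2+\kappa_3$.

**Theorem 1.** *Consider the linear model under Assumptions 1–3, with any fixed $t\ge1$. If $n\theta_n/\sqrt{\log n/\log\log n}\to\infty$, then*
$$
\mathbb E\Big|\hat\rho-\rho-\frac{\kappa}{n\theta_n}-\xi_n\Big|=O\Big(\frac1{(n\theta_n)^{3/2}}+\frac1{n\sqrt{\theta_n}}\Big).
$$
*The same bound holds for $\mathbb E\,\big|\,\mathbb E[\hat\rho-\rho\mid A]-\kappa/(n\theta_n)\big|$.*

Thus the conditional bias is $O_P(1/(n\theta_n))$, with no logarithmic factor. When $\theta_n\to0$ and $\kappa\ne0$, this order is exact. When $\kappa\neq0$, the quantity $\sqrt n(\hat\rho-\rho)$ has a centered normal limit only if $n\theta_n\gg\sqrt n$.

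The three components have different origins.

- The term $\kappa_1$ is classical attenuation from noise in the embedding.
- The term $\kappa_2$ comes from a systematic distortion of eigenvectors when expected degrees are unequal. Such distortions are studied by Xie and Zhang (2024) and Liu, Wang and Wang (2026).
- The term $\kappa_3$ arises because the peer average and the embedding use the same ties.

For $\theta_n\to0$, the measurement error correction with the true limiting error covariance subtracts $\Omega/\delta$ from the latent block of the normalized Gram matrix. The off-diagonal block of $\mathcal I^{-1}$ is $-\Sigma^{-1}\Gamma^\top$. To first order, that correction therefore shifts $\hat\rho$ by $-\kappa_1/\delta$ and leaves $(\kappa_2+\kappa_3)/\delta$.

Assumption 3 is not stated in Theorem 1 of NWP. The next result, together with Section 3.2, shows that some such condition is necessary.

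**Proposition 1.** *Keep the hypotheses of Theorem 1, but let $\Sigma$ be singular and $\theta_n\to0$. Suppose that*
$$
c\mapsto\mathbb E\Big[(X_1^\top X_2)\big\{c^\top(\nu_{12}-\Gamma^\top\Lambda^{-1}X_2)+\beta^\top\Lambda^{-1}X_2\big\}^2\Big]
$$
*has a unique minimizer $c^*$ on $\ker\Sigma$. Then the untruncated least squares estimator satisfies $\hat\eta-\eta\to c^*$ in probability.*

### 2.3 Bias-corrected estimator

Subtracting an estimate of $\kappa/\delta$ would leave higher-order terms, which still matter when $\delta$ grows slowly. We instead correct all orders at once. The parameter $\rho$ is common to all waves, so we use only the first transition and take $t=1$.

Split the nodes into two halves $I$ and $J$. From the subgraph on $J$, compute vectors $q_j\in\mathbb R^d$ of size $O(1/\delta)$, and set $q_j=0$ for $j\in I$. For $i\in I$ and any set $N$ of nodes, define
$$
W_i(N)=\Big(1,\ Y_{i,0},\ \frac{\sum_{j\in N}Y_{j,0}}{|N|\vee1},\ Z_i^\top\Big)^\top,\qquad
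H_i(N)=\begin{pmatrix}W_i(N)\\ \sum_{j\in N}q_j\end{pmatrix}.
$$
These are the regressors that $i$ would have if its peers were $N$. Let $N_i$ be its observed set of peers. The conditional mean of $\sum_{j\in N_i}q_j$ is exactly $TX_i$, where
$$T=\theta_n\sum_{j\in J}q_jX_j^\top .$$
If $T$ is invertible, it only changes the coefficient of the latent positions, and not $\eta$.

For a trial parameter $\vartheta=(a^\top,b^\top)^\top\in\mathbb R^{p+3}\times\mathbb R^d$, put $h_i(N)=w(\vartheta^\top H_i(N))H_i(N)$. The corrected score is
$$
\psi_i(\vartheta)=h_i(N_i)Y_{i,1}-\sum_{S\subseteq N_i}\Big(\prod_{j\in S}b^\top q_j\Big)\,h_i(N_i\setminus S)\;G^{(|S|)}\big(a^\top W_i(N_i\setminus S)\big).\tag{3}
$$

The sum in (3) estimates the Taylor series of $G(a^\top W_i+b^\top TX_i)$ in the unobserved term. Sets of $k$ ties estimate $(b^\top TX_i)^k/k!$. Deleting those ties from the remaining factors makes the two parts independent. It changes the expectation of the remaining factors very little, because any specified tie is present with probability at most $\theta_n$ and has influence of order $1/(n\theta_n)$.

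In the linear model only $|S|\le1$ contributes, and the score is linear in $\vartheta$:
$$
\psi_i(\vartheta)=H_i(N_i)\,(Y_{i,1}-a^\top W_i)-\sum_{j\in N_i}H_i(N_i\setminus\{j\})\,q_j^\top b .
$$

> **Algorithm 1: Peer influence estimation with the tie-deletion score**
>
> **Input:** $A$, $Y_0$, $Y_1$, $Z$, the dimension $d$, and a radius $M$.
>
> 1. Let $I$ be the first $\lfloor n/2\rfloor$ nodes and $J$ the rest.
> 2. Let $\hat\delta$ be the average degree of the subgraph on $J$. In this subgraph, remove all ties of nodes with degree above $\hat\delta^{3/2}$.
> 3. Compute the $d$ leading orthonormal eigenvectors of the trimmed adjacency matrix. Let $\hat x_j$ be row $j$ of their matrix, multiplied by $\sqrt{|J|}$.
> 4. Set $q_j=\hat x_j/\{\hat\delta\,(1\vee\|\hat x_j\|)\}$, or $q_j=0$ if $\hat\delta=0$.
> 5. Let $\tilde\vartheta_I$ minimize $\|\sum_{i\in I}\psi_i(\vartheta)\|$ over $\|\vartheta\|\le M$.
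> 6. Exchange $I$ and $J$ and repeat steps 2–5.
>
> **Return** $\tilde\rho=e_\rho^\top(|I|\tilde\vartheta_I+|J|\tilde\vartheta_J)/n$.

### 2.4 Result for the linear and probit models

**Theorem 2.** *Consider the linear or the probit model under Assumptions 1–3 with $t=1$, and suppose that $Y_{i,0}$ and $Z_i$ are bounded. For every sufficiently large $M$ there are constants $\delta_0$ and $C$, not depending on $n$ or $\theta_n$, such that the following hold whenever $n\theta_n\ge\delta_0$.*

*(a) The bias and mean squared error satisfy*
$$|\mathbb E\tilde\rho-\rho|\le C/n,\qquad\mathbb E(\tilde\rho-\rho)^2\le C/n .$$

*(b) The bias given the network satisfies*
$$\mathbb E\,\big|\,\mathbb E[\tilde\rho-\rho\mid A]\,\big|\le\mathbb E|\tilde\rho-\rho-\xi_n|\le\frac{C}{n\sqrt{\theta_n}} .$$

*(c) If $n\theta_n\to\infty$, then $\tilde\rho$ differs from the oracle estimator by $o_P(n^{-1/2})$, and*
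$$\sqrt n(\tilde\rho-\rho)\Rightarrow N\big(0,\ \sigma^2e_\rho^\top\mathcal I^{-1}e_\rho\big).$$
*The variance is consistently estimated by replacing $\mathcal I$ with $|I|^{-1}\sum_{i\in I}(wG')(\tilde\vartheta_I^\top H_i)H_iH_i^\top$, where $H_i=H_i(N_i)$. In the linear model, $\sigma^2$ is replaced by the mean of $(Y_{i,1}-\tilde\vartheta_I^\top H_i)^2$ over $I$.*

The bound in (b) improves the first term of (1) by the factor $\sqrt{\theta_n}/(\log n)^{2c}$. At polylogarithmic degrees, the bound falls from an inverse power of $\log n$ to $o(n^{-1/2})$. Parts (a) and (b) include bounded expected degrees, where a positive fraction of nodes is isolated and the positions cannot be estimated consistently. The probit result does not need the normality of positions and peer averages assumed in NWP's Theorem 3.

The sum in (3) need not be enumerated. Order $N_i$ at random, and replace the sum over sets of size $k$ by $\binom{d_i}{k}$ times the term for the first $k$ peers. Averaging over $n$ independent orderings per node, held fixed as $\vartheta$ varies, gives a score that can be evaluated in polynomial time. Theorem 2 also holds for this version, as shown at the end of the Appendix.

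## 3. Examples

Both examples are exact calculations in the linear model without covariates. We take $\alpha_0=\alpha_1=\rho=0$ and $Y_{i,s}=\beta^\top X_i+V_{i,s}$ for all $s\ge0$, with standard normal errors. There is thus no peer influence. Let $r$ be uniform on $\{1/3,1\}$, so that its first three moments are $2/3$, $5/9$ and $14/27$.

### 3.1 A degree-corrected block model

Let $z$ be an independent uniform sign. Take $X=r(\sqrt2,z)^\top/\sqrt3$ and $\beta^\top X=rz$. Then
$$\Lambda=\mathrm{diag}(10/27,\ 5/27),\qquad g(X)=4r/9,\qquad\ell_s(X)=5z/12 .$$
The residual vector is $R=(1-6r/5,\ V,\ z(5/12-r/2))^\top$. Hence $\Sigma$ is diagonal and nonsingular, with peer entry $5/144$. The peer entries of $B_1\beta$, $B_2\beta$ and $B_3\beta$ are $84/25$, $9/25$ and $-261/80$. Therefore
$$\kappa_1=96.768,\qquad\kappa_2=10.368,\qquad\kappa_3=-93.96,\qquad\kappa=13.176 .$$
The order in Theorem 1 is attained. Removing only the attenuation term leaves the constant $-83.592$, which has the opposite sign and is about six times as large.

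### 3.2 A collinear block model

Let $d=1$, $X=r$ and $\beta=1$. Now $\ell_s\equiv5/6$ is collinear with the intercept, and $\ker\Sigma$ is spanned by $(-5/6,0,1)^\top$. When $\theta_n\to0$, Proposition 1 shows that the least squares coefficient converges in probability to
$$
-\frac{\mathbb E[r]\ \mathbb E[r^2(r-5/6)]}{\mathbb E[r^2]\ \mathbb E[1/r]\ \mathbb E[r\{(r-5/6)^2+1\}]}=-\frac3{65}.
$$
The estimator is therefore inconsistent even when $n\theta_n=n^{0.9}$, well inside the range of (1).

## 4. Discussion

The bias from adjusting for an estimated embedding is governed by the degree, while the standard error is governed by the number of nodes. Theorem 2 shows that the dependence on the degree can be removed, even for a binary response. As degrees grow, not observing the latent positions has no first-order cost.

The result has limits. The corrected score requires an observed baseline that is independent of the ties given the latent positions, as in NWP's simulation design. It does not use later transitions, in which deleting a tie would also change the lagged responses. It requires Assumption 3, and we have not tried to make $\delta_0$ small. The proof also uses the bound $|G^{(k)}|\le C^{k+1}\sqrt{k!}$, which fails for the logistic link.

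## Appendix

Throughout, $\theta=\theta_n$, $\delta\ge1$ and $\omega_i=(X_i,Z_i,Y_{i,0},V_{i,1},\dots,V_{i,t-1})$. Positive constants $c$ and $C$ do not depend on $n$ or $\theta$ and may change between lines. Besides textbook inequalities, we use the following result.

**Concentration bound** (Le, Levina and Vershynin, 2017, Theorem 2.1). *Let $A$ be the adjacency matrix of a graph on $m$ nodes with independent ties of probabilities $p_{ij}$. Let $\bar d=m\max p_{ij}$ and $r\ge1$. With probability at least $1-m^{-r}$ the following holds. If the weights of the ties incident to any set of at most $10m/\bar d$ nodes are reduced in any way, giving a matrix $A'$ with maximal degree $d'$, then*
$$\|A'-\mathbb EA\|\le Cr^{3/2}\big(\sqrt{\bar d}+\sqrt{d'}\big).$$

### A.1 Proofs of Theorem 1 and Proposition 1

Let $E=A-P$, including the diagonal. For matrices with $n$ rows, write $\langle F,F'\rangle=F^\top F'/n$ and $|F|=\|F\|_F/\sqrt n$. The symbol $\circ$ denotes the entrywise product.

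We write $F=\mathcal O(a_n)$ if $\mathbb E\,n^{-1}\sum_i\|F_i\|^k\le C_ka_n^k$ for every $k\ge1$. For a random quantity of fixed dimension, the notation means $\mathbb E\|F\|^k\le C_ka_n^k$. By Hölder's inequality these orders multiply. A vector is *nodal* if its $i$th entry is a fixed function of $\omega_i$ with all moments finite.

**Lemma 1.** *Let $x,y,z$ be nodal.*

*(a) $Ex=\mathcal O(\sqrt\delta)$, $\ \langle y,Ex\rangle=\mathcal O(\sqrt\theta)$ and $A(y\circ Ex)=\mathcal O(\delta)$.*

*(b) $\langle z\circ Ex,Ey\rangle-\delta\,\mathbb E[(X_1^\top X_2)z_1x_2y_2]$ has $L^2$ norm $O(\delta\sqrt\theta)$.*

*(c) The vectors with entries $\delta/(d_i\vee1)-1/g(X_i)$ and $1\{d_i=0\}$ are $\mathcal O(\delta^{-1/2})$ and $\mathcal O(\delta^{-1})$, respectively. If $F=\mathcal O(a_n)$, then $LF=\mathcal O(a_n)$, even if $F$ depends on $A$.*

*Proof.* (a) Let the weights $a_j$ be independent of row $i$ of $A$ given $\omega$. For $k\ge2$, Rosenthal's inequality gives
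$$
\mathbb E\Big|\sum_{j\ne i}E_{ij}a_j\Big|^k\le C_k\,\mathbb E\Big[\Big(\theta\sum_ja_j^2\Big)^{k/2}+\theta\sum_j|a_j|^k\Big]\le C_k\delta^{k/2}\,\mathbb E\,\frac1n\sum_j|a_j|^k.\tag{4}
$$
Since $|E_{ii}|\le\theta$, this proves the first claim. The same inequality for a sum over pairs proves the second.

For the third claim, $P(y\circ Ex)=\delta X\langle X,y\circ Ex\rangle=\mathcal O(\delta\sqrt\theta)$. The $i$th entry of $E(y\circ Ex)$ is
$$
E_{ii}y_i(Ex)_i+x_i\sum_{j\ne i}E_{ij}^2y_j+\sum_{j\ne i}E_{ij}y_j\sum_{l\ne i}E_{jl}x_l .
$$
The first two terms are $\mathcal O(\delta)$, using $E_{ij}^2\le A_{ij}+\theta$. The last is $\mathcal O(\delta)$ by two applications of (4).

(b) Expand the inner product as $n^{-1}\sum_{i,j,l}z_iE_{ij}E_{il}x_jy_l$. Terms containing $E_{ii}$ contribute $\mathcal O(\theta\sqrt\delta)$. Terms with $i,j,l$ distinct are conditionally centered, and are uncorrelated unless they use the same two pairs. Their sum has second moment $O(n\theta^2)$.

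The terms with $j=l\ne i$ have expected conditional variance $O(\theta)$. Their conditional mean is $n^{-1}\sum_{i\ne j}P_{ij}(1-P_{ij})z_ix_jy_j$. By the variance bound for U-statistics, it is within $O(\delta n^{-1/2}+\delta\theta)$ of the stated value in $L^2$. Every error is $O(\delta\sqrt\theta)$, because $n\theta\ge1$.

(c) Given $X_i$, the degree $d_i$ is binomial with parameters $n-1$ and $\theta g(X_i)$. Hence $d_i/\delta-g(X_i)=\mathcal O(\delta^{-1/2})$ and $\mathbb P(d_i\le g_0\delta/4)\le e^{-c\delta}$. These give the first two claims.

For the last claim, scale so that $a_n=1$. Jensen's inequality and the symmetry of $A$ give
$$
\sum_i\Big\|\frac{(AF)_i}\delta\Big\|^k\le\frac1\delta\sum_{i,j}A_{ij}\Big(\frac{d_i}\delta\Big)^{k-1}\|F_j\|^k\le\sum_i\frac{d_i}\delta\Big\{\Big(\frac{d_i}\delta\Big)^{2k-2}+\|F_i\|^{2k}\Big\}.
$$
So $AF/\delta=\mathcal O(1)$. Multiplying row $i$ by $\delta/(d_i\vee1)$ gives $LF=\mathcal O(1)$. ∎

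**Lemma 2.** *Let $\dot W_i=\delta^{-1}\sum_jE_{ij}\nu_{ij}$. Then $W=W^*+\dot W+\mathcal O(\delta^{-1}+n^{-1/2})$, with $\dot W=\mathcal O(\delta^{-1/2})$ and $A\dot W=\mathcal O(1)$.*

*Proof.* Let $a_n=\delta^{-1}+n^{-1/2}$ and $\dot\ell_{s,i}=\delta^{-1}\sum_jE_{ij}m_{s,ij}$. The vector $\dot\ell_s$ is a sum of two vectors of the form $\delta^{-1}y\circ Ex$ with $x,y$ nodal. Lemma 1 therefore gives $\dot\ell_s=\mathcal O(\delta^{-1/2})$, $A\dot\ell_s=\mathcal O(1)$ and $L\dot\ell_s=\mathcal O(\delta^{-1})$. Next,
$$
(LY_s^*)_i-\ell_s(X_i)=\frac1{d_i\vee1}\sum_j(P_{ij}+E_{ij})\{Y^*_{j,s}-\ell_s(X_i)\}-1\{d_i=0\}\,\ell_s(X_i).
$$
The sum involving $P$ equals $\delta X_i^\top\{\langle X,Y_s^*\rangle-\langle X,1_n\rangle\ell_s(X_i)\}$. This is $\mathcal O(\delta n^{-1/2})$ by the definition of $\ell_s$. Lemma 1(c) now gives $LY_s^*=\ell_s(X)+\dot\ell_s+\mathcal O(a_n)$.

We claim that for every $s<t$,
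$$
Y_s=Y_s^*+\rho\sum_{r<s}\alpha_1^{s-1-r}\dot\ell_r+\mathcal O(a_n),\qquad LY_s=\ell_s(X)+\dot\ell_s+\mathcal O(a_n).
$$
The first statement holds at $s=0$. Applying $L$ to the first statement gives the second. Substituting both in (2) gives the first at $s+1$. Taking $s=t-1$ proves the lemma. ∎

Let $\lambda$ be the smallest eigenvalue of $\Lambda$, let $\Lambda_n=\langle X,X\rangle$, and define
$$\mathcal G=\{\lambda_{\min}(\Lambda_n)\ge\lambda/2,\ \|E\|\le\lambda\delta/8\}.$$
For fixed $x>0$ and large $n$,
$$\mathbb P(\max_id_i\ge x\delta^2)\le n\{e/(x\delta)\}^{x\delta^2}\le n^{-2},$$
because $\delta^2\log\delta/\log n\to\infty$. Take $x$ small, and apply the concentration bound conditionally on $\omega$, with $r=2$ and no reweighting. Together with Hoeffding's inequality for $\Lambda_n$, this gives $\mathbb P(\mathcal G^c)=O(n^{-2})$.

From now on in this subsection, $\mathcal O$ statements refer to quantities multiplied by the indicator of $\mathcal G$. Put
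$$\hat\Pi=\hat Q\hat Q^\top,\quad\hat\Pi^\perp=\mathrm{Id}-\hat\Pi,\quad A^+=\hat Q\hat D^{-1}\hat Q^\top,\quad K=(\delta\Lambda_n)^{-1},\quad\Xi=EXK.$$

**Lemma 3.** $|\hat\Pi^\perp X+\Xi|=\mathcal O(\delta^{-1})$ *and* $|A^+X-(X+\Xi)K|=\mathcal O(\delta^{-2})$.

*Proof.* On $\mathcal G$, Weyl's inequality gives $\|A^+\|\le C/\delta$ and $\|A\hat\Pi^\perp\|\,\|K\|\le1/4$. For any $n\times d$ matrix $F$, we then have
$$|\hat\Pi^\perp F|\le|F-AFK|+\tfrac14|\hat\Pi^\perp F|.$$
Since $AXK=X+\Xi$, the choice $F=X+\Xi$ has $AFK-F=A\Xi K$. Lemma 1(a) gives $A\Xi=\mathcal O(1)$, so $|\hat\Pi^\perp(X+\Xi)|=\mathcal O(\delta^{-1})$. Also $|\hat\Pi\Xi|=|A^+A\Xi|=\mathcal O(\delta^{-1})$. Together these prove the first claim.

Applying $A^+$ to $AXK=X+\Xi$ gives $A^+X=\hat\Pi XK-A^+\hat\Pi\Xi$. The second claim follows from the bounds just proved. ∎

**Proof of Theorem 1.** Let $\epsilon_n=\delta^{-3/2}+(n\delta)^{-1/2}$. Write $W^*=X\Gamma_n+R^{(n)}$ with $X^\top R^{(n)}=0$. Then $\Gamma_n-\Gamma=\Lambda_n^{-1}\langle X,R\rangle=\mathcal O(n^{-1/2})$. Since $PR^{(n)}=0$, we have $\hat\Pi R^{(n)}=A^+ER^{(n)}$.

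Lemmas 1–3 give
$$
\begin{aligned}
\langle X\Gamma_n,\hat\Pi^\perp X\rangle&=\Gamma_n^\top\langle\Xi,\Xi\rangle+\mathcal O(\delta^{-3/2}),\\
\langle R^{(n)},\hat\Pi^\perp X\rangle&=-\langle ER^{(n)},A^+X\rangle=-\langle ER^{(n)},X+\Xi\rangle K+\mathcal O(\delta^{-3/2}),\\
\langle W-W^*,\hat\Pi^\perp X\rangle&=-\langle\dot W,\Xi\rangle+\mathcal O(\epsilon_n).
\end{aligned}
$$
By Lemma 1(a), $\langle ER^{(n)},X\rangle K=\mathcal O(\sqrt\theta/\delta)$, and $\sqrt\theta/\delta=(n\delta)^{-1/2}$. In the remaining terms, replacing $\Gamma_n,R^{(n)},\Lambda_n$ by $\Gamma,R,\Lambda$ costs $\mathcal O(n^{-1/2}\delta^{-1})$. Lemma 1(b) then identifies the three lines as $B_1/\delta$, $B_2/\delta$ and $B_3/\delta$. Hence
$$
\langle W,\hat\Pi^\perp X\rangle=(B_1+B_2+B_3)/\delta+O_{L^2}(\epsilon_n)\quad\text{on }\mathcal G.\tag{5}
$$

The same decomposition gives
$$
\hat\Pi^\perp W=R^{(n)}-A^+ER^{(n)}+\hat\Pi^\perp X\Gamma_n+\hat\Pi^\perp(W-W^*),\quad\text{so}\quad|\hat\Pi^\perp W-R|=\mathcal O(\delta^{-1/2}).\tag{6}
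$$
Thus $\hat\Sigma=\langle W,\hat\Pi^\perp W\rangle=\Sigma+\mathcal O(\delta^{-1/2})$. By Markov's inequality, $\mathcal G'=\mathcal G\cap\{\hat\Sigma\succeq\Sigma/2\}$ has probability $1-O(\delta^{-2})$. This event is independent of $V_t$.

On $\mathcal G'$, partialling out $\hat U$ gives
$$\hat\eta-\eta=\hat\Sigma^{-1}\langle W,\hat\Pi^\perp X\rangle\beta+\langle\hat\Pi^\perp W\hat\Sigma^{-1},V_t\rangle .$$
By (6) and the independence of $V_t$, the last term is within $O((n\delta)^{-1/2})$ of $\Sigma^{-1}\langle R,V_t\rangle$ in $L^2$. Block inversion of $\mathcal I$ shows that the $\rho$ coordinate of this vector is $\xi_n$. With (5), the untruncated error on $\mathcal G'$ is therefore $\kappa/\delta+\xi_n+O_{L^2}(\epsilon_n)$.

Truncation changes the estimator by at most a constant times its squared error. On $\mathcal G'$ this has expectation $O(\delta^{-2}+n^{-1})$. The complement of $\mathcal G'$ contributes $O(\delta^{-2}+n^{-1/2}\delta^{-1})$, by boundedness of $\hat\rho$ and the Cauchy–Schwarz inequality. Both amounts are $O(\epsilon_n)$. The conditional statement follows from $\mathbb E[\xi_n\mid A]=0$ and Jensen's inequality. ∎

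**Proof of Proposition 1.** Lemmas 1–3 and (6) do not use Assumption 3. Let the columns of $C_0$ and $C_1$ be bases of $\ker\Sigma$ and its orthogonal complement. Then $W^*C_0=X\Gamma C_0$ almost surely. Also $|\hat\Pi\dot W|=|A^+A\dot W|=\mathcal O(\delta^{-1})$. Since $\theta\to0$, the rescaled design satisfies, in the norm $|\cdot|$,
$$
F:=\hat\Pi^\perp W[C_1,\ \sqrt\delta\,C_0]=[RC_1,\ \sqrt\delta(\dot W-\Xi\Gamma)C_0]+o_P(1).
$$
Likewise $\sqrt\delta\,\hat\Pi^\perp X=-\sqrt\delta\,\Xi+o_P(1)$.

Let $\zeta=\nu_{12}-\Gamma^\top\Lambda^{-1}X_2$. By Lemma 1(a) and (b), $\langle F,F\rangle$ converges in probability to the block diagonal matrix with blocks $C_1^\top\Sigma C_1$ and $C_0^\top\mathbb E[(X_1^\top X_2)\zeta\zeta^\top]C_0$. The second block is nonsingular because $c^*$ is unique. Moreover,
$$
\sqrt\delta\,\langle F,X\beta\rangle\to\begin{pmatrix}0\\-C_0^\top\mathbb E[(X_1^\top X_2)\zeta X_2^\top]\Lambda^{-1}\beta\end{pmatrix},\qquad\sqrt\delta\,\langle F,V_t\rangle=O_P(\sqrt\theta).
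$$
Substitute these limits in $\hat\eta-\eta=[C_1,\sqrt\delta\,C_0]\langle F,F\rangle^{-1}\langle F,X\beta+V_t\rangle$. The limit is the solution of the normal equations that define $c^*$. ∎

### A.2 Proof of Theorem 2

**Lemma 4.** *Suppose that all ties and some additional variables, one for each node, are independent. Let $f_i$ be a square integrable function of the ties and the additional variable of node $i$. Then $\mathrm{Var}(\sum_if_i)\le2\sum_i\mathrm{Var}(f_i)$.*

*Proof.* For $i\ne j$, the variables $f_i$ and $f_j$ are independent given $A_{ij}$. With $v_{ij}=\mathrm{Var}(\mathbb E[f_i\mid A_{ij}])$, this gives $\mathrm{Cov}(f_i,f_j)\le(v_{ij}+v_{ji})/2$. Bessel's inequality gives $\sum_jv_{ij}\le\mathrm{Var}(f_i)$. ∎

**Lemma 5.** *There is a constant $C_*$, depending only on the law of $X_1$, such that for $\delta\ge\delta_0$, with probability $1-O(1/n)$,*
$$\max_j\|q_j\|\le C_*/\delta,\qquad\|T\|\le C_*,\qquad\|T^{-1}\|\le C_* .$$

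*Proof.* The average degree $\hat\delta$ has mean $(|J|-1)\theta\|\mu\|^2$, where $g_0\le\|\mu\|^2\le1$. Its variance is $O(\theta+n\theta^2)=O(\delta^2/n)$. Let $\Lambda_J=|J|^{-1}\sum_{j\in J}X_jX_j^\top$. With probability $1-O(1/n)$, we have $g_0\delta/4\le\hat\delta\le\delta$ and $\Lambda_J\succeq\Lambda/2$. This proves the bound on $q_j$.

For large $\delta_0$, every trimmed node then has degree above $8\delta$. Given $\omega$, a node has such a degree with probability at most $e^{-\delta}$. By Lemma 4 and Chebyshev's inequality, the number of these nodes exceeds $n/\delta$ with probability $O(\delta^2e^{-\delta}/n)$. The concentration bound allows at least $10n/\delta$ nodes to be trimmed. Applied with $r=1$, it shows that the trimmed matrix is within $C\delta^{3/4}$ of $P_{JJ}$ in spectral norm, with probability $1-O(1/n)$.

The $d$ nonzero eigenvalues of $P_{JJ}$ exceed $c\delta$. By the Davis–Kahan theorem there is an orthogonal matrix $O$ such that $x_j=O^\top\Lambda_J^{-1/2}X_j$ satisfies
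$$|J|^{-1}\sum_{j\in J}\|\hat x_j-x_j\|^2\le C\delta^{-1/2}.$$
The map $x\mapsto x/(1\vee\|x\|)$ is 1-Lipschitz. Therefore
$$
T=\frac{|J|\theta}{\hat\delta}\Big\{\frac1{|J|}\sum_{j\in J}\frac{x_jx_j^\top}{1\vee\|x_j\|}+F\Big\}O^\top\Lambda_J^{1/2},\qquad\|F\|\le C\delta^{-1/4}.
$$
The $x_j$ are bounded and $|J|^{-1}\sum_jx_jx_j^\top=\mathrm{Id}$. Hence the average in braces has eigenvalues in $[c,1]$. The bounds on $T$ follow for large $\delta_0$. ∎

Fix $M\ge\|\eta\|+C_*\|\beta\|+1$, and let $\Theta$ be the closed ball of radius $M$. For functions on $\Theta$ we use the submultiplicative norm
$$\|f\|_*=\sum_{r=0}^2\frac1{r!}\sup_\Theta\|\nabla^rf\|.$$
Let $\mathbb E'$ denote expectation given all $\omega_i$ and the subgraph on $J$. Define
$$\tau=\delta^{-1/2}+\|\langle X,1_n\rangle-\mu\|+\|\langle X,Y_0\rangle-\mathbb E[X_1Y_{1,0}]\|,$$
so that $\mathbb E\tau\le C\delta^{-1/2}$.

Let $\mathcal E$ be the event on which the conclusions of Lemma 5 hold, $\tau\le\tau_0$, and $|I|^{-1}\sum_{i\in I}H_i^\circ H_i^{\circ\top}$ is at least half its expectation. Here $\tau_0\le g_0/2$ is a small constant chosen below, and $\delta_0$ is chosen last. The event $\mathcal E$ is determined by the conditioning variables, and $\mathbb P(\mathcal E^c)\le C/n$.

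On $\mathcal E$, define
$$\vartheta_0=\begin{pmatrix}\eta\\T^{-\top}\beta\end{pmatrix},\qquad H_i^*=\begin{pmatrix}W_i^*\\TX_i\end{pmatrix},\qquad h_i^*(\vartheta)=w(\vartheta^\top H_i^*)H_i^* .$$
Then $\|\vartheta_0\|\le M-1$ and $\vartheta_0^\top H_i^*=u_i^*$. We compare $\psi_i$ with
$$\psi_i^*(\vartheta)=h_i^*(\vartheta)\{\varepsilon_i+G(u_i^*)-G(\vartheta^\top H_i^*)\}.$$

**Lemma 6.** *On $\mathcal E$, for $\delta\ge\delta_0$ and every $i\in I$,*
$$\text{(a)}\quad\|\mathbb E'\psi_i(\vartheta_0)\|\le C/n,\qquad\qquad\text{(b)}\quad\mathbb E'\|\psi_i-\psi_i^*\|_*^2\le C\tau^2 .$$
*The constant $C$ does not depend on $\tau_0$.*

*Proof.* **Preliminary bounds.** Conditionally, $N_i$ contains each $j\ne i$ independently with probability $P_{ij}\le\theta$, and $g_0\delta/2\le\mathbb E'd_i\le\delta$. Hence $\mathbb E'e^{Cd_i/\delta}$ is bounded for each fixed $C$. Chernoff's bound also gives $\mathbb E'(d_i\vee1)^{-2}\le C\delta^{-2}$.

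The vector $\sum_{j\in N_i}q_j$ has mean $TX_i$ and variance $O(1/\delta)$. The bounded peer average $\bar Y=(LY_0)_i$ satisfies
$$
g(X_i)\{\bar Y-\ell_0(X_i)\}=\bar Y\Big\{g(X_i)-\frac{d_i}\delta\Big\}+\Big\{\frac1\delta\sum_jA_{ij}Y_{j,0}-X_i^\top\mathbb E[X_1Y_{1,0}]\Big\}.
$$
Both braces on the right have conditional $L^2$ norm $O(\tau)$. Therefore
$$\mathbb E'\|H_i(N_i)-H_i^*\|^2\le C\tau^2.\tag{7}$$

Fourier inversion gives
$$|\Phi^{(k+1)}(u)|\le\frac1{2\pi}\int|s|^ke^{-s^2/2}\,ds\le2^{k/2}\sqrt{k!}.$$
So in both models $|G^{(k)}|\le C^{k+1}\sqrt{k!}$ on bounded sets. The probit weight is $w(u)=\chi(u)+\chi(-u)$, where $\chi=\Phi'/(1-\Phi)$ satisfies $0\le\chi\le1+|u|$ and $\chi'=\chi(\chi-u)$. Hence each derivative of $w$ grows at most polynomially.

Put $f_k(N)=h_i(N)G^{(k)}(a^\top W_i(N))$. For $N\subseteq N_i$, the vector $W_i(N)$ is bounded and $\|H_i(N)\|\le C(1+d_i/\delta)$. Removing $s\ge1$ peers from $N_i$ changes $H_i$ by at most $Cs(1/d_i+1/\delta)\le Cs\,e^{d_i/\delta}/d_i$. The mean value theorem now gives
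$$
\|f_k(N)\|_*\le C^{k+1}\sqrt{k!}\,e^{Cd_i/\delta},\qquad
\|f_k(N_i)-f_k(N)\|_*\le C^{k+1}\sqrt{k!}\,e^{Cd_i/\delta}\,\frac{|N_i\setminus N|}{d_i\vee1}.\tag{8}
$$

Finally, let the $z_j$ be numbers or scalar functions on $\Theta$, and write $z_S=\prod_{j\in S}z_j$. Counting the tuples with a repeated index gives, for $k\ge2$,
$$
\Big\|\sum_{|S|=k}z_S-\frac{(\sum_jz_j)^k}{k!}\Big\|_*\le\frac{k^2}{k!}\Big(\sum_j\|z_j\|_*^2\Big)\Big(\sum_j\|z_j\|_*\Big)^{k-2}.\tag{9}
$$
The left side vanishes for $k\le1$.

Let $c_j=b^\top q_j$, so that $\|c_j\|_*\le C/\delta$. The sum in (3) is $\sum_kU_k$, where
$$U_k=\sum_{S\subseteq N_i,\ |S|=k}c_Sf_k(N_i\setminus S).$$

**Part (a).** Take $\vartheta=\vartheta_0$ and $z_j=P_{ij}c_j$ for $j\in J$. Then $|z_j|\le C/n$ and $\sum_jz_j=\beta^\top X_i$. For a fixed set $S\subseteq J$, the event $\{S\subseteq N_i\}$ is independent of $N_i\setminus S$. Thus
$$\mathbb E'U_k=\sum_{S\subseteq J,\ |S|=k}z_S\,\mathbb E'f_k(N_i\setminus S).\tag{10}$$

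The number of peers of $i$ other than $j$, plus one, is independent of $A_{ij}$ and lies between $d_i\vee1$ and $d_i+1$. Hence
$$
\mathbb E'\Big[A_{ij}\frac{e^{Cd_i/\delta}}{d_i\vee1}\Big]\le\theta\,\mathbb E'\Big[\frac{e^{C(d_i+1)/\delta}}{d_i\vee1}\Big]\le\frac{C\theta}\delta=\frac Cn .
$$
Since $|N_i\cap S|=\sum_{j\in S}A_{ij}$, the second bound in (8) yields
$$\mathbb E'\|f_k(N_i)-f_k(N_i\setminus S)\|\le kC^{k+1}\sqrt{k!}/n.$$
Also $\sum_{|S|=k}|z_S|\le C^k/k!$ and $\sum_jz_j^2\le C/n$. Combining these bounds with (9) and (10), we obtain for every $k\ge0$
$$
\Big\|\mathbb E'U_k-\frac{(\beta^\top X_i)^k}{k!}\,\mathbb E'f_k(N_i)\Big\|\le\frac{C^{k+1}}{n\sqrt{k!}} .
$$
These errors sum to $O(1/n)$. Because $G$ is entire,
$$
\sum_k\frac{(\beta^\top X_i)^k}{k!}\,\mathbb E'f_k(N_i)=\mathbb E'\big[h_i(N_i)G(\eta^\top W_i+\beta^\top X_i)\big]=\mathbb E'[h_i(N_i)Y_{i,1}].
$$
This proves (a).

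**Part (b).** First suppose that $d_i\le8\delta$. Then $\sum_{j\in N_i}\|c_j\|_*\le C$ and $\sum_{j\in N_i}\|c_j\|_*^2\le C/\delta$. We make three replacements in $U_k$:

- $f_k(N_i\setminus S)$ by $f_k(N_i)$, using (8);
- $\sum_Sc_S$ by $(\sum_{j\in N_i}c_j)^k/k!$, using (9);
- $H_i(N_i)$ by $H_i^*$ throughout, using the mean value theorem.

The result is
$$
\Big\|U_k-\frac{(b^\top TX_i)^k}{k!}\,h_i^*\,G^{(k)}(a^\top W_i^*)\Big\|_*\le\frac{C^{k+1}}{\sqrt{k!}}\Big\{\frac1{d_i\vee1}+\frac1\delta+\|H_i(N_i)-H_i^*\|\Big\}.
$$
The comparison terms sum to $h_i^*G(\vartheta^\top H_i^*)$. The remaining part of $\psi_i-\psi_i^*$ is
$$\{h_i(N_i)-h_i^*\}Y_{i,1}+h_i^*\{G(\eta^\top W_i+\beta^\top X_i)-G(u_i^*)\},$$
whose norm is at most $C(1+|V_{i,1}|)\|H_i(N_i)-H_i^*\|$. By (7), the event $\{d_i\le8\delta\}$ contributes at most $C\tau^2$.

For arbitrary $d_i$, use (8) and $k!\le d_i^k$ for $k\le d_i$ to obtain
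$$
\sum_k\|U_k\|_*\le Ce^{Cd_i/\delta}\sum_k\binom{d_i}k\Big(\frac C\delta\Big)^k\sqrt{k!}\le Ce^{Cd_i/\delta}\Big(1+\frac{C\sqrt{d_i}}\delta\Big)^{d_i}.\tag{11}
$$
The last expression, multiplied by $1+|V_{i,1}|$, also bounds $\|\psi_i-\psi_i^*\|_*$ after enlarging $C$. We have $\mathbb P'(d_i=r)\le(e\delta/r)^r$. Hence the event $\{d_i>8\delta\}$ contributes at most
$$
C\sum_{r>8\delta}\Big\{2e^{1+2C/\delta}\Big(\frac\delta r+\frac{C^2}\delta\Big)\Big\}^r\le C\sum_{r>8\delta}(3/4)^r\le\frac C\delta .
$$
The first inequality holds for large $\delta_0$, because $2e/8<3/4$. Since $1/\delta\le\tau^2$, this proves (b). ∎

**Proof of Theorem 2.** We work conditionally on $\mathcal E$ until the end of Step 2. Let $\bar\psi=|I|^{-1}\sum_{i\in I}\psi_i$ and $s_n=\bar\psi(\vartheta_0)$. Each $\psi_i$ and $\psi_i^*$ depends only on the ties of $i$ and on $V_{i,1}$, so Lemma 4 applies. With Lemma 6, it gives
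$$\|\mathbb E's_n\|\le C/n,\qquad\mathbb E'\|s_n\|^2\le C/n.\tag{12}$$

*Step 1: locating the solution.* Define
$$\Psi(\vartheta)=|I|^{-1}\sum_{i\in I}h_i^*(\vartheta)\{G(u_i^*)-G(\vartheta^\top H_i^*)\},\qquad\mathcal J=-\nabla\Psi(\vartheta_0).$$
The $H_i^*$ are bounded, and their Gram matrix is bounded below. The functions $w$ and $G'$ are positive and continuous. Hence $\|\Psi\|_*\le C$, $\mathcal J\succeq c\,\mathrm{Id}$, and
$$(\vartheta_0-\vartheta)^\top\Psi(\vartheta)\ge c\|\vartheta-\vartheta_0\|^2\quad\text{on }\Theta.\tag{13}$$

We have
$$\|\bar\psi-\Psi\|_*\le|I|^{-1}\sum_{i\in I}\|\psi_i-\psi_i^*\|_*+\Big\||I|^{-1}\sum_{i\in I}h_i^*\varepsilon_i\Big\|_* .$$
By Lemmas 4 and 6, the first term has conditional mean at most $C\tau$ and variance at most $C/n$. For the second, Sobolev's inequality bounds $\|\cdot\|_*$ by a Hilbert norm involving finitely many derivatives. The $h_i^*$ are bounded in that norm, and the $\varepsilon_i$ are centered and uncorrelated. So the second term has second moment at most $C/n$.

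Fix a small constant $c_0$, and then take $\tau_0$ small enough. By Chebyshev's inequality, the event $\mathcal F=\{\|\bar\psi-\Psi\|_*\le c_0\}$ has conditional probability at least $1-C/n$.

On $\mathcal F$, the map $\vartheta\mapsto\vartheta+\mathcal J^{-1}\bar\psi(\vartheta)$ moves $\vartheta_0$ by at most $Cc_0$. Its derivative has norm at most $C(c_0+\|\vartheta-\vartheta_0\|)$. It is therefore a contraction of a small ball around $\vartheta_0$ into itself. Thus $\bar\psi$ has a zero in $\Theta$, and so $\bar\psi(\tilde\vartheta_I)=0$. By (13),
$$c\|\tilde\vartheta_I-\vartheta_0\|\le\|(\bar\psi-\Psi)(\tilde\vartheta_I)\|\le\|s_n\|+c_0\|\tilde\vartheta_I-\vartheta_0\|.$$
Consequently $\|\tilde\vartheta_I-\vartheta_0\|\le C\|s_n\|$ on $\mathcal F$. Since $\Theta$ is bounded, (12) gives $\mathbb E'\|\tilde\vartheta_I-\vartheta_0\|^2\le C/n$.

*Step 2: the bias.* Let $\hat{\mathcal J}=-\nabla\bar\psi(\vartheta_0)$ and $\bar{\mathcal J}=\mathbb E'\hat{\mathcal J}$. Lemmas 4 and 6 give
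$$\|\bar{\mathcal J}-\mathcal J\|\le C\tau,\qquad\mathbb E'\|\hat{\mathcal J}-\bar{\mathcal J}\|^2\le C/n .$$
In particular $\|\bar{\mathcal J}^{-1}\|\le C$ when $\tau_0$ is small. On $\mathcal F$, Taylor's theorem yields
$$\|\tilde\vartheta_I-\vartheta_0-\bar{\mathcal J}^{-1}s_n\|\le C\|s_n\|^2+C\|\hat{\mathcal J}-\bar{\mathcal J}\|\,\|s_n\| .$$
Off $\mathcal F$, the left side is at most $C(1+\|s_n\|)$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E'\|\tilde\vartheta_I-\vartheta_0-\bar{\mathcal J}^{-1}s_n\|\le C/n.\tag{14}$$
The matrix $\bar{\mathcal J}$ is conditionally nonrandom, so (12) and (14) give $\|\mathbb E'\tilde\vartheta_I-\vartheta_0\|\le C/n$.

The event $\mathcal E^c$ has probability $O(1/n)$, and the estimator is bounded. Both bounds in (a) therefore hold for $e_\rho^\top\tilde\vartheta_I$. The same argument applies to the other half, and averaging proves (a).

*Step 3: comparison with the oracle.* Let $s_n^*=|I|^{-1}\sum_{i\in I}h_i^*(\vartheta_0)\varepsilon_i$. On $\mathcal E$, Lemmas 4 and 6 give
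$$\mathbb E'\|s_n-s_n^*\|^2\le C\tau^2/n+C/n^2.$$
Hence $\mathbb E'\|\bar{\mathcal J}^{-1}s_n-\mathcal J^{-1}s_n^*\|\le C\tau/\sqrt n$.

Let $\mathcal I_I$ be the sample version of $\mathcal I$ over $I$, and let $\bar T=\mathrm{diag}(\mathrm{Id},T)$. Then $H_i^*=\bar TH_i^\circ$ and $\mathcal J=\bar T\mathcal I_I\bar T^\top$. The matrix $T$ cancels in the $\rho$ coordinate:
$$e_\rho^\top\mathcal J^{-1}s_n^*=|I|^{-1}\sum_{i\in I}e_\rho^\top\mathcal I_I^{-1}H_i^\circ w(u_i^*)\varepsilon_i .$$
Replacing $\mathcal I_I$ by $\mathcal I$ costs $O(1/n)$ in $L^1$, by the Cauchy–Schwarz inequality. The event $\mathcal E^c$ also contributes $O(1/n)$. Now use (14) and $\mathbb E\tau\le C\delta^{-1/2}$, and average the two halves. This gives
$$\mathbb E|\tilde\rho-\rho-\xi_n|\le C(n\delta)^{-1/2}.$$
Since $\mathbb E[\xi_n\mid A]=0$, part (b) follows.

*Step 4: the limit law.* Let $\delta\to\infty$. By (b), $\sqrt n(\tilde\rho-\rho-\xi_n)\to0$ in probability. Given $(\omega,A)$, the $\varepsilon_i$ are independent and centered, and their coefficients in $n\xi_n$ are bounded. They are i.i.d. in the linear model and bounded in the probit model. Lindeberg's condition therefore holds. By (7), $|W-W^*|\to0$ in probability, so the conditional variance of $\sqrt n\,\xi_n$ converges to $\sigma^2e_\rho^\top\mathcal I^{-1}e_\rho$. This proves the limit law.

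The oracle maximizes a concave objective with bounded regressors. Because $|W-W^*|\to0$, its average score at the truth is $n^{-1}\sum_iH_i^\circ w(u_i^*)\varepsilon_i+o_P(n^{-1/2})$. Its average Hessian converges to $-\mathcal I$ uniformly on shrinking neighborhoods of the truth. Its estimate of $\rho$ is therefore $\rho+\xi_n+o_P(n^{-1/2})$.

Finally, on $\mathcal E$ the plug-in information matrix differs from $\mathcal J$ by at most
$$C|I|^{-1}\sum_{i\in I}e^{Cd_i/\delta}\big(\|H_i-H_i^*\|+\|\tilde\vartheta_I-\vartheta_0\|\big)=o_P(1).$$
Also $e_\rho^\top\mathcal J^{-1}e_\rho=e_\rho^\top\mathcal I_I^{-1}e_\rho\to e_\rho^\top\mathcal I^{-1}e_\rho$. In the linear model, (7) and Step 1 show that the residuals differ from the $V_{i,1}$ by $o_P(1)$ in empirical mean square. This proves (c). ∎

**The version with random orderings.** The evaluation from one ordering has mean $\psi_i$ given the data. That evaluation, and any fixed number of its derivatives in $\vartheta$, obey the bound (11) multiplied by $1+|V_{i,1}|$, with a larger $C$. The proof of Lemma 6(b) shows that this bound has a bounded conditional second moment for large $\delta_0$.

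By Sobolev's inequality, the average over $n$ orderings thus differs from $\psi_i$ by a centered term with $\mathbb E'\|\cdot\|_*^2\le C/n\le C\tau^2$. So Lemma 6 still holds. The orderings are independent across nodes, so Lemma 4 still applies, and the proof of Theorem 2 is unchanged. ∎
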